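# Log-Laplace Nuggets and a Hidden Singularity in the Censored Likelihood for Spatial Extremes

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiplicative log-Laplace nugget makes random scale-mixture models easier to fit to threshold exceedances. We ask how much it changes the law of the censored data. For a regular density, a nugget with index $\alpha_0$ causes a change of $O(\alpha_0^{-4})$ in squared Hellinger distance. We show that the Huser–Wadsworth model with positive latent Gaussian correlations is never regular in this sense, because the lower tail of the latent process creates a singular ridge that survives censoring. For any fixed set of two or more sites, the squared distance is $\alpha_0^{-\gamma+o(1)}$, where $\gamma\in(1,3)$ solves an explicit minimisation problem. For generalised Pareto margins with positive shapes, the largest Fisher information for a log-scale parameter is $\alpha_0^{(2-\gamma)_++o(1)}$. Without the nugget, the censored likelihood can be unbounded, and matching quantiles at two sites with latent correlation above $1/3$ can be estimated faster than the parametric rate. We also obtain a lower bound on the distance for a nonstationary model with Lévy scale variables, when enough strongly correlated sites share a set of knots.

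**Keywords:** Censored likelihood, Fisher information, Non-regular estimation, Peaks-over-threshold

## 1 Introduction

Nuggets are added to spatial extremes models for computational reasons, on the understanding that a small nugget leaves the model essentially as it was. That understanding rests on limit theorems for tail dependence coefficients. Inference, however, uses the whole law of the censored data. In this work, we determine how far a log-Laplace nugget moves that law in the model of Huser and Wadsworth (2019), and what it does to the information about the margins.

### 1.1 Scale-Mixture Models with a Nugget

Let $Z\sim N(0,\Sigma)$ be a latent Gaussian vector at $D\ge2$ sites, where $\Sigma=(\rho_{ij})$ is a positive definite correlation matrix. The variables $W_j=1/\{1-\Phi(Z_j)\}$ are standard Pareto. We consider two *smooth*, or nugget-free, models, labelled as in Shi, Zhang and Shaby (2026).

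- **(M1)** The model of Huser and Wadsworth (2019) is $X_j^*=R^\phi W_j^{1-\phi}$, with $R$ standard Pareto and $\phi\in(0,1)$.
- **(M4)** The model of Shi et al. (2024), taken with the standard Pareto link, is $X_j^*=R_j^{\phi_j}W_j$. Here $\phi_j>0$ and $R_j=\sum_kB_{jk}S_k$, with independent Lévy variables $S_k$ attached to finitely many knots. The weights are nonnegative, and each site has a positive weight.

The scale variables are independent of $Z$.

Zhang, Shaby and Wadsworth (2022) used an additive Gaussian nugget to avoid evaluating multivariate Gaussian distribution functions. Shi, Zhang and Shaby (2026) proposed instead
$$X_j=e^{\zeta_j/\alpha_0}X_j^*,$$
where the $\zeta_j$ are independent of each other and of $X^*$, with density $e^{-|x|}/2$. This keeps the margins in closed form. They show that, for large enough $\alpha_0$, the residual tail dependence coefficient is unchanged and the upper tail dependence coefficient changes by a bounded factor.

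### 1.2 The Censored Likelihood

Fix a threshold probability $p\in(0,1)$ and continuous excess distributions $G_j$ on $(0,\infty)$. One replicate of the data is
$$Y_j=G_j^{-1}\left[\frac{\{F_{X_j}(X_j)-p\}_+}{1-p}\right],\qquad j=1,\dots,D,$$
with $Y_j=0$ at censored sites. We observe $T$ independent replicates. Let $P_{\alpha_0}$ be the law of $Y$, and $P_\infty$ its law without the nugget. We compare them through
$$H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2 .$$
The number of replicates needed to tell two laws apart is of order $1/H^2$.

A small symmetric error usually perturbs a density in proportion to the error variance (Chesher, 1991). This suggests $H^2=O(\alpha_0^{-4})$, so that the nugget would be invisible once $\alpha_0\gg T^{1/4}$. We find that Model (M1), with positive correlations and one strongly correlated pair, needs $\alpha_0$ almost as large as $T$.

### 1.3 Non-regular Likelihoods

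The familiar failure of likelihood regularity in extreme value analysis comes from an unknown endpoint (Smith, 1985). The singularity studied here lies inside the support. Univariate densities with such cusps and poles were analysed by Prakasa Rao (1968) and Ibragimov and Has'minskii (1981), and a cusp of order $\lambda<1/2$ is known to give the rate $T^{-1/(1+2\lambda)}$ for a location parameter.

We use three further classical ideas: the Gaussian corner exponent $2/(1+\rho)$ (Ledford and Tawn, 1996), the inversion of Laplace convolution by a differential operator (e.g. Stefanski and Carroll, 1990), and the window-counting mode estimator of Chernoff (1964). To our knowledge, the singularity has not been noticed in these models, and neither its exponent nor its interaction with a nugget has been determined. All proofs are in the Appendix.

## 2 Model

### 2.1 Construction

Except in Theorem 2, we work with Model (M1) and assume that **all $\rho_{ij}$ are positive**. The quantities $D,\Sigma,\phi,p$ are fixed in every limit.

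Put $h(z)=-\log\{1-\Phi(z)\}$ and $V_j=h(Z_j)$. After taking logarithms and dividing by $1-\phi$, the smooth and nuggeted vectors become
$$U=S\mathbf 1+V,\qquad U^b=U+b\zeta,\qquad b=\frac1{(1-\phi)\alpha_0},$$
where $S$ is exponential with rate $r=(1-\phi)/\phi$. Let $f$, $f^b$ and $g$ be the densities of $U$, $U^b$ and $V$. Let $F_b$ be the marginal distribution function of $U^b$, and put $t=F_0^{-1}(p)$. With $m=\min_kx_k$ and $w=x-m\mathbf 1$,
$$f(x)=re^{-rm}\int_0^me^{ru}g(w+u\mathbf 1)\,du.\tag{1}$$

Whenever two coordinates of $Z$ are very negative, the corresponding coordinates of $V$ are nearly zero, and those of $U$ are nearly tied. The lower corner of the Gaussian copula therefore appears as a ridge in $f$. If $S>t$, every site exceeds its threshold, so censoring does not hide the ridge.

### 2.2 The Ridge Exponent

Let $Q=\Sigma^{-1}$. For $a\in\mathbb R^D$, let $a_{(2)}$ be the second largest coordinate, and let $a\wedge c$ have coordinates $\min(a_k,c)$. Define
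$$I(a)=a^{\mathsf T}Qa,\qquad J(a)=I(a)-\sum_k(a_k)_+^2+\max_k(a_k)_+^2,$$
$$\Gamma(a)=I(a)+J(a)-\min_{c\ge0}J(a\wedge c),\qquad \gamma=\min_{a:\,a_{(2)}=1}\Gamma(a).\tag{2}$$

These quantities have a simple interpretation. A configuration $Z\approx-a\sqrt{2\log(1/\delta)}$ with $a_{(2)}=1$ produces a tie to within about $\delta$. It has probability about $\delta^{I(a)}$ and contributes about $\delta^{J(a)}$ to (1). The same observation can be explained by a smaller $S$ and a larger $V$, which replaces $a$ by $a\wedge c$. Thus $\delta^{\Gamma(a)}$ is the probability of the configuration multiplied by its conditional probability given the observation.

**Proposition 1 (Range of the exponent).** *Let $\bar\rho=\max_{i\ne j}\rho_{ij}$. Then*
$$1<\frac2{1+\bar\rho}\le\gamma\le\frac{3-\bar\rho}{1+\bar\rho}<3 .$$
*Moreover, $\gamma=(3-\bar\rho)/(1+\bar\rho)$ if and only if $D=2$. In particular, $\gamma<2$ whenever $\bar\rho>1/3$.*

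### 2.3 Distance from the Smooth Model

**Theorem 1 (Effect of the nugget).** *For Model (M1) with positive correlations,*
$$H^2(P_{\alpha_0},P_\infty)=\alpha_0^{-\gamma+o(1)},\qquad\alpha_0\to\infty.$$

The exponent depends on neither the threshold nor $\phi$. It is the same under asymptotic dependence and asymptotic independence.

**Corollary 1 (Detection boundary).** *In this setting let $\alpha_0=T^\beta$ with $\beta>0$. The total variation distance between $P_{\alpha_0}^{\otimes T}$ and $P_\infty^{\otimes T}$ tends to $0$ if $\beta>1/\gamma$, and to $1$ if $\beta<1/\gamma$.*

Since $\gamma>1$, the choice $\alpha_0=T$ always makes the nugget asymptotically invisible. No smaller power of $T$ works for every $\Sigma$.

Spatially varying scales do not remove the phenomenon.

**Theorem 2 (Lower bound for Model (M4)).** *Suppose that $K+n$ of the sites have zero weights outside a common set of $K$ knots, and that their pairwise latent correlations are at least $\varrho>1/n$. Then, as $\alpha_0\to\infty$,*
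$$H^2(P_{\alpha_0},P_\infty)\ge\alpha_0^{-n/(n\varrho-1)-o(1)}.$$

### 2.4 Numerical Illustration

The table evaluates Proposition 1. The exponent suggested by a regular expansion is $4$.

| $\bar\rho$ | Lower bound on $\gamma$ | Upper bound on $\gamma$ (exact for $D=2$) |
|---|---|---|
| 0.5 | 1.333 | 1.667 |
| 0.7 | 1.176 | 1.353 |
| 0.9 | 1.053 | 1.105 |

For Model (M4) with $n=10$ and $\varrho=0.9$, the exponent in Theorem 2 is $1.25$.

## 3 Inference for the Margins

Shi, Zhang and Shaby (2026) fit margins and dependence jointly. The marginal parameters then determine where the ridge lies on the scale of the data. Throughout this section we consider Model (M1) with positive correlations. Unless stated otherwise, $G_j$ is generalised Pareto with scale $\sigma_j$ and shape $\xi_j>0$.

### 3.1 Likelihood and Information

**Proposition 2 (Unbounded likelihood).** *Suppose that $\mathbf 1^{\mathsf T}Q\mathbf 1<D-1$ and that some replicate exceeds the threshold at every site. As a function of $(\sigma_1,\dots,\sigma_D)$, the smooth censored likelihood tends to infinity at a point of $(0,\infty)^D$. For $\alpha_0<\infty$, the likelihood is bounded on compact subsets of $(0,\infty)^D$.*

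For a common correlation $\rho$, the condition reads $\rho>(D-1)^{-2}$.

Let $\mathcal I_j(\alpha_0)$ be the Fisher information for $\log\sigma_j$ in one censored replicate, and let $\mathcal I=\max_j\mathcal I_j$.

**Theorem 3 (Information about the margins).** *The information $\mathcal I(\alpha_0)$ is finite for every $\alpha_0<\infty$, and*
$$\mathcal I(\alpha_0)=\alpha_0^{(2-\gamma)_++o(1)},\qquad\alpha_0\to\infty .$$
*If $\gamma<2$, then in the smooth model the score for some $\log\sigma_j$ is not square integrable, even over the region where no site is censored.*

For comparison, site $j$ on its own carries information $(1-p)/(1+2\xi_j)$, whatever the value of $\alpha_0$.

### 3.2 Rates of Estimation

The ridge for sites 1 and 2 is the graph of $q=G_2^{-1}\circ G_1$, which matches levels having the same return period. Separate marginal fits estimate $q$ at rate $T^{-1/2}$. Locating the ridge does better, and needs no parametric form for the margins.

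**Theorem 4 (Faster than parametric estimation).** *Fix $y_0>0$, $\varepsilon>0$ and $\rho_0\in(1/3,1)$, and suppose that $\rho_{12}\ge\rho_0$.*

*(a) In the smooth model, let $G_1,G_2$ be any distributions with positive, infinitely differentiable densities on $(0,\infty)$. There is an estimator, constructed from the data and $y_0,\varepsilon,\rho_0$ alone, such that*
$$\hat q-q(y_0)=O_p\big(T^{-(1+\rho_0)/(3-\rho_0)+\varepsilon}\big).$$

*(b) For generalised Pareto margins with positive shapes, no estimator of $q(y_0)$ in the smooth model has error $O_p(T^{-1/\gamma-\varepsilon})$ uniformly over an open interval of values of $\sigma_2$. For fixed $\alpha_0<\infty$, none has error $o_p(T^{-1/2})$ uniformly over such an interval.*

For $D=2$ and $\rho_0=\rho_{12}$, the exponents in (a) and (b) agree up to $\varepsilon$. At $\rho_{12}=0.9$, the optimal rate is about $T^{-0.905}$.

## 4 Discussion

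In Model (M1) with positive correlations, the log-Laplace nugget regularises a singular likelihood. One exponent governs both the sample size at which the nugget becomes detectable and the information about the margins. When $\gamma<2$, that information grows as a power of $\alpha_0$, which is a reason to check the sensitivity of joint fits to the prior on $\alpha_0$.

Losing the fast rate may well be desirable. That rate comes from the extreme *lower* tail of the latent process, a feature that an analyst who censors the data presumably does not wish to rely on. This is a statistical argument for the nugget in addition to the computational one.

Our results identify exponents for a fixed network. They give neither constants nor bounds uniform in $D$. For Model (M4) we have only a lower bound, and its exact exponent remains open. The arguments also use the finite lower endpoint of $\log W_j$, so they do not cover the shifted Pareto link used for computation by Shi et al. (2024).

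## Appendix: Technical Proofs

Constants $C$ may change from line to line but do not depend on $b$, $\delta$ or $T$. The Hellinger distance between random vectors means the distance between their laws, and $x\vee t$ is the coordinatewise maximum.

### A.1 The Exponent

The function $\Gamma$ is continuous, homogeneous of degree two, and at least $I$. Hence the minimum in (2) is attained, and $\Gamma(a)\ge\gamma a_{(2)}^2$ when $a_{(2)}>0$.

**Proof of Proposition 1.** Put $\kappa=2/(1+\bar\rho)$. The Cauchy–Schwarz inequality gives $I(a)\ge(a_i+a_j)^2/(2+2\rho_{ij})$, so $\gamma\ge\kappa$.

Now take $\rho_{ij}=\bar\rho$ and $a=\Sigma(e_i+e_j)/(1+\bar\rho)$. Then $I(a)=\kappa$, $a_i=a_j=1$, and the other coordinates lie in $(0,1)$. For $0\le c\le1$ we have $I(a\wedge c)\ge\kappa c^2$, so
$$J(a)-J(a\wedge c)\le(\kappa-1)(1-c^2)-\sum_{k\ne i,j}(a_k^2-c^2)_+ .$$
The right side is at most $\kappa-1$, and is strictly smaller throughout $[0,1]$ if $D\ge3$. Thus $\gamma\le2\kappa-1=(3-\bar\rho)/(1+\bar\rho)$, strictly if $D\ge3$. If $D=2$, taking $c=0$ in (2) gives $\Gamma(a)\ge2I(a)-1\ge2\kappa-1$ whenever $a_{(2)}=1$. ∎

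The next lemma will exclude cancellation in the derivatives of $f$.

**Lemma 1.** *For every $\varepsilon>0$ there are $a\in\mathbb R^D$ and $i\ne j$ such that:*

1. *$a_j=1$, and $a_k<1$ for $k\ne i,j$;*
2. *$a_i$ minimises $I$ over $[1,\infty)$ with the other coordinates fixed;*
3. *$\Gamma(a)\le\gamma+\varepsilon$, and $(Qa)_j$ is not an integer.*

*Proof.* Let $i,j$ index the largest and second largest coordinates of a minimiser in (2). Consider vectors with $a_i\ge a_j=1\ge a_k$. The quantities $J_1=\min_{0\le c\le1}J(a\wedge c)$ and $I(a)-J(a)$ do not depend on $a_i$, and
$$\Gamma(a)\ge I(a)+\{J(a)-J_1\}_+ ,$$
with equality under condition 2. So imposing condition 2 cannot increase $\Gamma$. It gives $a_i=\max(1,\mu)$, where $\mu=-\sum_{k\ne i}Q_{ik}a_k/Q_{ii}$.

By continuity, conditions 1 and 2 and the inequality in condition 3 hold on a nonempty open set of values of $(a_k)_{k\ne i,j}$ (a single point if $D=2$). Shrink this set so that either $\mu\le1$ throughout or $\mu>1$ throughout. Then $(Qa)_j$ is affine on it, and we are done unless it is constant.

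If $\mu\le1$, constancy means $Q_{jk}=0$ for $k\ne i,j$. Adding the $(j,j)$ and $(j,i)$ entries of $Q\Sigma$ then gives $(Qa)_j=1/(1+\rho_{ij})$, which is not an integer.

If $\mu>1$, then $D\ge3$, since $\mu=\rho_{ij}$ when $D=2$. Also $(Qa)_i=0$, so $(Qa)_{-i}=(\Sigma_{-i,-i})^{-1}a_{-i}$. Constancy would force $\rho_{jk}=0$ for $k\ne i,j$, contrary to assumption. ∎

### A.2 The Latent Density

Write $z_k=h^{-1}(v_k)$, so that $g(v)=\varphi_\Sigma(z)/\prod_kh'(z_k)$, where $\varphi_\Sigma$ is the Gaussian density. We have $h''=h'(h'-z)$, and Mills' ratio gives
$$C^{-1}(h\wedge1)\le h'\le C(1+|z|)(h\wedge1).$$
By induction, $\partial^{\mathbf n}g$ equals $g\prod_kh'(z_k)^{-n_k}$ times a polynomial in the $z_k$ and $h'(z_k)$. Therefore
$$|\partial^{\mathbf n}g(v)|\le C(1+|z|)^Cg(v)\prod_k(v_k\wedge1)^{-n_k}.\tag{3}$$

Let $\delta\to0$, $L=\log(1/\delta)$ and $a(v)=-z/\sqrt{2L}$. Uniformly for bounded $a=a(v)$, both $v_k\wedge1$ and $h'(z_k)$ equal $\delta^{(a_k)_+^2+o(1)}$, and
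$$g(v)=\delta^{I(a)-\sum_k(a_k)_+^2+o(1)}.\tag{4}$$
For $0<u\le C$, the lower bound on $h'$ gives $h^{-1}(v_k+u)-h^{-1}(v_k\vee u)=O(1)$. If also $u=\delta^{c^2+o(1)}$ with $c\ge0$ bounded, it follows that
$$a(v+u\mathbf 1)=a(v)\wedge c+o(1).\tag{5}$$

Finally, write $[x]_n=x(x-1)\cdots(x-n+1)$. Uniformly for bounded $a$ with $a_j\ge1/2$,
$$v_j^n\,\partial_j^ng/g=[(Qa)_j/a_j-1]_n+o(1).\tag{6}$$
To see this, put $\mathcal D=v_j\partial_{v_j}=M(z_j)\partial_{z_j}$ with $M=h/h'$. The function $M(z)$ is $\int_0^\infty e^{zy-y^2/2}dy$ times a smooth function of $\Phi(z)$ that equals $1$ at zero. So $M\sim1/|z|$ and $M^{(l)}=O(|z|^{-l-1})$ as $z\to-\infty$. Hence
$$\mathcal D\log g=M(z_j)\{-(Qz)_j+z_j-h'(z_j)\}=(Qa)_j/a_j-1+o(1),$$
and $\mathcal D^l\log g=o(1)$ for $l\ge2$. Now use $v_j^n\partial_j^n=[\mathcal D]_n$.

### A.3 Upper Bounds

**Lemma 2.** *Fix $s_0>0$ and $A\ge0$. Let $E_\delta$ be the event that $S\ge s_0$ and at least two coordinates of $V$ are at most $\delta$. Then*
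$$\big\|\mathbb E\{(1+|Z|)^A1_{E_\delta}\mid U\}\big\|_2\le\delta^{\gamma/2-o(1)}.$$

*Proof.* For a large constant $A_0$, the event $|a(V)|>A_0$ contributes $O(\delta^2)$, which is negligible. On its complement, $(1+|Z|)^A\le\delta^{-o(1)}$.

Fix a small $\varepsilon>0$. For small $\delta$, the remaining part of $E_\delta$ has $a(V)$ in the compact set $\{|a|\le A_0,\ a_{(2)}\ge1-\varepsilon\}$. Cover this set by finitely many balls of radius $\varepsilon$ centred in it. For such a ball $\mathcal C$ with centre $a$, let $E=\{a(V)\in\mathcal C,\ S\ge s_0\}$. Then $\Pr(E)\le\delta^{I(a)-C\varepsilon}$ for small $\delta$, with $C$ independent of $\varepsilon$.

Take $(s,v)$ in $E$. Given $U=s\mathbf 1+v$, the latent pair is $(s-u,v+u\mathbf 1)$, where $u\in(-\min_kv_k,s)$ has unnormalised density $e^{ru}g(v+u\mathbf 1)$. The values of $u$ that stay in $E$ lie in an interval containing zero of length at most $\delta^{(\max a)^2-C\varepsilon}$. By (4), their mass is at most $\delta^{J(a)-C\varepsilon}$.

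For $0\le c\le\max a$, put $u_c=(s_0\wedge1)\delta^{c^2}$. By (4) and (5), the interval $(u_c/2,u_c)$ has mass at least $\delta^{J(a\wedge c)+C\varepsilon}$. Optimising over $c$ gives
$$\|\Pr(E\mid U)\|_2^2=\mathbb E\{1_E\Pr(E\mid U)\}\le\delta^{\Gamma(a)-C\varepsilon}\le\delta^{\gamma-C\varepsilon}.$$
Sum the norms over the balls and let $\varepsilon\to0$. ∎

Write $\|u\|_f=(\int u^2/f)^{1/2}$.

**Lemma 3.** *For each $j$ and small $b$, there is a decomposition $f=f_1+f_2+f_3$ into nonnegative functions such that $f_1$ is supported on $\{x_j\le t/4\}$ and*
$$\|f_2\|_f\le b^{\gamma/2-o(1)},\qquad\|\partial_j^lf_3\|_f\le b^{-(l-\gamma/2)_+-o(1)}\quad(l=1,2).$$
*Derivatives are taken in the sense of distributions.*

*Proof.* Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put
$$\nu=\Big(\frac{32}t+\sum_{k\ne j}\frac1{v_k}\Big)^{-1},\qquad\Lambda=v_j+\nu,\qquad\Omega=1-\omega\{8(s+v_j)/t\}.$$
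Multiply the joint density $re^{-rs}g(v)$ by each of the weights
$$1-\Omega,\qquad \Omega\,\omega(\Lambda/b),\qquad \Omega\{1-\omega(\Lambda/b)\},$$
and let $f_1,f_2,f_3$ be the images under $(s,v)\mapsto s\mathbf 1+v$.

If $\Lambda\le\delta$ and $s+v_j\ge t/8$, with $\delta$ small, then $s\ge t/16$ and two coordinates of $v$ are at most $D\delta$. Lemma 2 therefore gives
$$\big\|\mathbb E[(1+|Z|)^A1\{\Lambda\le\delta,\ U_j\ge t/8\}\mid U]\big\|_2\le\delta^{\gamma/2-o(1)}.\tag{7}$$
This proves the bound on $f_2$.

For $f_3$, note that $\partial_{v_j}$ and $\partial_s-\sum_{k\ne j}\partial_{v_k}$ both act as $\partial_{x_j}$ on functions of $x=s\mathbf 1+v$. Split the weight of $f_3$ into two parts, and integrate each against a derivative of a test function.

- On the part multiplied by $1-\omega(v_j/\nu)$, we have $v_j\ge\Lambda/2\ge b/2$. Integrate by parts along $\partial_{v_j}$.
- On the part multiplied by $\omega(v_j/\nu)$, we have $s\ge t/16$ and $v_k\ge\nu\ge\Lambda/3\ge b/3$ for $k\ne j$. Integrate by parts along $\partial_s-\sum_{k\ne j}\partial_{v_k}$.

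Neither calculation has boundary terms. Derivatives of $\nu$ of order $l$ are $O(\nu^{1-l})$, so the required derivatives of the weights are $O\{(\Lambda\wedge1)^{-l}\}$. Together with (3), this yields
$$\frac{|\partial_j^lf_3(U)|}{f(U)}\le C\,\mathbb E\big[(1+|Z|)^C(\Lambda\wedge1)^{-l}1\{\Lambda\ge b,\ U_j\ge t/8\}\mid U\big].$$
For $\Lambda\ge b$, we have $(\Lambda\wedge1)^{-l}=1+l\int_b^1\delta^{-l-1}1\{\Lambda\le\delta\}\,d\delta$. Minkowski's inequality and (7) complete the proof. ∎

Let $\mathcal K_j$ denote convolution with the law of $b\zeta_j$ in coordinate $j$, and let $\mathcal K=\prod_j\mathcal K_j$. The Laplace density gives
$$(1-b^2\partial_j^2)\mathcal K_j=\mathrm{Id},\qquad|\partial_j\mathcal Ku|\le b^{-1}\mathcal Ku\quad\text{for }u\ge0.\tag{8}$$
The Hellinger distance between densities $u,\tilde u$ is at most $\|u-\tilde u\|_{u+\tilde u}$. By Cauchy–Schwarz, this type of norm does not increase when one Markov kernel is applied to both the function and the weight.

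Compare $f$ with $\mathcal K_jf$ after censoring coordinate $j$ at $t$. The censored versions of $f_1$ and $\mathcal K_jf_1$ differ in $L^1$ by at most $e^{-3t/(4b)}$, which also bounds their contribution to the squared norm. The contribution of $f_2$ to the norm is at most $2\|f_2\|_f$. By (8), that of $f_3$ is at most $b^2\|\partial_j^2f_3\|_f$. Adding the nuggets one coordinate at a time, and using $\gamma<4$, we obtain
$$H(U\vee t,\ U^b\vee t)\le b^{\gamma/2-o(1)}.\tag{9}$$

Similarly, apply the inequality in (8) to $f_1$ and $f_2$, and Lemma 3 with $l=1$ to $f_3$. Since $\mathcal Kf_1$ has mass at most $e^{-t/(4b)}$ on $\{x_j>t/2\}$,
$$\mathcal J_b:=\max_j\int_{x_j>t/2}\frac{(\partial_jf^b)^2}{f^b}\le b^{-(2-\gamma)_+-o(1)}.\tag{10}$$

### A.4 Lower Bounds

Fix $\varepsilon\in(0,1)$ and take $a,i,j$ from Lemma 1. Put $J_*=\min_{c\ge0}J(a\wedge c)$. Let $a_*<1$ be the largest of $0$ and the $a_k$ with $k\ne i,j$. Use the coordinates $m=x_i$ and $w_k=x_k-x_i$ for $k\ne i$.

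**Lemma 4.** *Let $m$ range over a compact subset of $(0,\infty)$, and suppose that $w_k>0$ and $-h^{-1}(w_k)/\sqrt{2L}=a_k+o(1)$ uniformly for $k\ne i$. Then $f=\delta^{J_*+o(1)}$. Moreover, there is an integer $N$ such that, for each fixed $n\ge N$:*

1. *$\partial_{w_j}^nf$ has the sign of $[(Qa)_j-1]_n$ and absolute value $\delta^{J(a)-n+o(1)}$;*
2. *after $l$ further derivatives in the other coordinates, its absolute value is at most $\delta^{J(a)-n-la_*^2-o(1)}$.*

*For $D=2$, we have $a=(1,1)$ and may take $N=1$.*

*Proof.* Split (1) at a small constant $u_0>0$. The part with $u>u_0$ equals $\delta^{J(a\wedge0)+o(1)}$, and all its derivatives are $O(1)$ by (3).

In the other part substitute $u=h(-c\sqrt{2L})$. Let $a^c$ have $i$th coordinate $c$ and other coordinates $a_k\wedge c$. By (4) and (5), uniformly for bounded $c$,
$$g(w+u\mathbf 1)\,|du|=\delta^{J(a^c)+o(1)}dc,\qquad w_j+u=\delta^{(c\wedge1)^2+o(1)}.$$
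Large $c$ is negligible, also after differentiation, because $\varphi_\Sigma(z)\le Ce^{-z_i^2/2}$.

On $[1,\infty)$, the function $c\mapsto J(a^c)$ is strictly convex, with minimum $J(a)$ at $c=a_i$. For $c\le a_i$ we have $a^c=a\wedge c$. Thus $\min_{c\ge0}J(a^c)=J_*$, which proves the estimate of $f$.

Choose $N$ larger than both $J(a)$ and the Lipschitz constant of $c\mapsto J(a^c)$ on $[0,1]$. For $n\ge N$, the function $J(a^c)-n(c\wedge1)^2$ has its unique minimum, $J(a)-n<0$, at $c=a_i$. With (3), this proves assertion 2.

It also shows that, in $\partial_{w_j}^nf$, values of $c$ outside any fixed neighbourhood of $a_i$ contribute less than $\delta^{J(a)-n}$ by a positive power of $\delta$. In a small enough neighbourhood, the factor (6) has constant sign and is bounded away from zero, because $(Qa)_j$ is not an integer. This proves assertion 1.

For $D=2$, we have $J(a^c)=\lambda c^2$ on $[0,1]$, where $\lambda=(1-\rho_{12})/(1+\rho_{12})<1$. The same minimisation therefore works for every $n\ge1$. ∎

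We now construct a test function. Put $\bar w_j=\delta$, $\bar w_k=h(-a_k\sqrt{2L})$ for $k\ne i,j$, and $\ell_k=\bar w_k\wedge1$ for $k\ne i$. Define the box
$$\mathcal B=\{t+2\le m\le t+3,\quad\bar w_k\le w_k\le\bar w_k+\ell_k\text{ for }k\ne i\}.$$
It lies above the threshold at every site. For small $\delta$ its sides have length at least $\delta$, and its volume is $\delta^{I(a)-J(a)+o(1)}$.

Take $\delta=b^{1-\varepsilon}$. Enlarge each side of $\mathcal B$ by half its length at both ends; Lemma 4 still applies. A point outside the enlarged box can be moved into $\mathcal B$ only if $\max_k|b\zeta_k|>\delta/4$, which has probability at most $De^{-\delta/(4b)}$. Hence
$$\Pr(U\in\mathcal B)+\Pr(U^b\in\mathcal B)\le\delta^{I(a)-J(a)+J_*-o(1)}.\tag{11}$$

Let $\psi_0\ge0$ be a fixed smooth bump function rescaled to have support in $\mathcal B$, and put
$$\psi=\delta^N\partial_{w_j}^N\psi_0,\qquad\mathcal A=\prod_k(1-b^2\partial_{x_k}^2),\qquad\tilde\psi=\mathcal A\psi .$$
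Both $\psi$ and $\tilde\psi$ are supported in $\mathcal B$ and bounded uniformly in $b$. By (8), $\mathbb E\tilde\psi(U^b)=\mathbb E\psi(U)$. Integration by parts therefore gives
$$\mathbb E\tilde\psi(U)-\mathbb E\tilde\psi(U^b)=(-\delta)^N\int\psi_0\,\partial_{w_j}^N(\mathcal A-1)f .\tag{12}$$

We have $\partial_{x_i}=\partial_m-\sum_{k\ne i}\partial_{w_k}$ and $\partial_{x_k}=\partial_{w_k}$ for $k\ne i$. So $\mathcal A-1$ consists of $-2b^2\partial_{w_j}^2$ together with terms that either have order at least four or involve another coordinate. By Lemma 4, those terms are smaller by a positive power of $\delta$, since $b/\delta=b^\varepsilon$ and $a_*<1$. The leading term has constant sign, so (12) has absolute value $b^{2\varepsilon}\delta^{I(a)+o(1)}$.

By Cauchy–Schwarz, the square of (12) is at most $2H^2(U\vee t,U^b\vee t)\int\tilde\psi^2(f+f^b)$. With (11), this gives $H^2\ge b^{4\varepsilon}\delta^{\Gamma(a)+o(1)}$. Letting $\varepsilon\to0$ and using (9),
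$$H(U\vee t,\ U^b\vee t)=b^{\gamma/2+o(1)}.\tag{13}$$

In the same way, $\int\tilde\psi\,\partial_jf^b=\int\psi\,\partial_jf$ has absolute value $\delta^{I(a)-1+o(1)}$. Cauchy–Schwarz and (11) give
$$\int_{\mathcal B}\frac{(\partial_jf^b)^2}{f^b}\ge\delta^{\Gamma(a)-2+o(1)}.\tag{14}$$
This last argument also applies with $b=0$ and $\delta\to0$.

### A.5 Proofs of Theorem 1 and Corollary 1

It remains to account for the change of margins caused by the nugget. Put $\Theta_b=F_0^{-1}\circ F_b$. The data are a one-to-one function of $\Theta_b(U^b)\vee t$, and this function does not depend on $b$.

The distribution $F_0$ is a convolution of two exponentials. On $[t/4,\infty)$ its hazard rate is bounded above and away from zero, and each derivative of $\bar F_0=1-F_0$ is $O(\bar F_0)$. Also $\bar F_0(x)\ge e^{-x}$.

Expand $\bar F_b^{(l)}(x)=\mathbb E\bar F_0^{(l)}(x-b\zeta_1)$ to second order on the symmetric event $|b\zeta_1|\le x/2$, whose complement has probability $e^{-x/(2b)}$. This yields
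$$\bar F_b^{(l)}(x)=\bar F_0^{(l)}(x)+O(b^2)\bar F_0(x),\qquad x\ge t/2,\quad l=0,1,2.\tag{15}$$
Consequently $\Theta_b(x)-x$ and $\Theta_b'(x)-1$ are uniformly $O(b^2)$ on $[t/2,\infty)$.

Use a fixed smooth cutoff to obtain a function $\theta$ that vanishes below $0.6t$ and equals $\Theta_b(x)-x$ above $0.8t$. Then $|\theta|+|\theta'|\le Cb^2$, and $\{x+\theta(x)\}\vee t=\Theta_b(x)\vee t$ for small $b$. Applying $x\mapsto x+\theta(x)$ to coordinate $j$ moves the law of $U^b$ by the Hellinger distance
$$\Big\|\sqrt{f^b\{x+\theta(x_j)e_j\}\{1+\theta'(x_j)\}}-\sqrt{f^b(x)}\Big\|_{L^2(dx)}\le Cb^2(1+\mathcal J_b^{1/2}).$$
The inequality follows by integrating $\partial_j\sqrt{f^b}$ along the displacement. By (10) and $\gamma<3$, the bound is $O(b^{\gamma/2+1/4})$. Summing over coordinates and comparing with (13) proves Theorem 1.

The Hellinger affinity for $T$ replicates is $(1-H^2/2)^T$. It tends to $1$ if $\beta\gamma>1$ and to $0$ if $\beta\gamma<1$, which proves Corollary 1. ∎

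### A.6 Proof of Theorem 2

Discard the other sites, which cannot increase $H$. Work on the scale of $\log X^*$, and put $b=1/\alpha_0$. Choose a compact box $\mathcal S\subset(0,\infty)^K$ of positive volume on which every $\phi_j\log R_j$ exceeds its threshold by at least $1$. Let
$$\mathcal T=\big\{(\phi_j\log R_j+v_j)_j:\ (S_k)_k\in\mathcal S,\ v\in[0,\delta]^{K+n}\big\}.$$

Let $w$ minimise $w^{\mathsf T}\Sigma w$ over probability vectors. The optimality conditions show that $a=\Sigma w/(w^{\mathsf T}\Sigma w)$ has all coordinates at least $1$. Also $I(a)=1/(w^{\mathsf T}\Sigma w)\le1/\varrho$. Integrating the Gaussian density over a unit cube just below $-a\sqrt{2L}$ gives
$$P_\infty(\mathcal T)\ge C^{-1}\Pr(\max_jV_j\le\delta)\ge\delta^{1/\varrho+o(1)}.$$

Next choose at most $K$ sites whose weight vectors span all the others. Every $R_j$ is a linear function of the scales at these sites. Once their coordinates are fixed, membership of $\mathcal T$ therefore confines each of at least $n$ remaining coordinates to an interval of length $C\delta$.

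The marginal densities of $\log X_j$ converge locally uniformly to positive continuous limits as $b\to0$. So the maps taking quantiles of $\log X_j^*$ to those of $\log X_j$ are Lipschitz on compact sets, uniformly for small $b$. Conditioning on $X^*$ and on the nuggets at the chosen sites now gives
$$P_{\alpha_0}(\mathcal T)\le C(\delta/b)^n .$$

Take $\delta=b^\beta$ with $\beta>n/(n-1/\varrho)$. Then $P_{\alpha_0}(\mathcal T)=o\{P_\infty(\mathcal T)\}$, so $H^2\ge b^{\beta/\varrho+o(1)}$. Let $\beta$ decrease to $n/(n-1/\varrho)$. ∎

### A.7 Proofs of Proposition 2 and Theorem 3

**Proposition 2.** By (4), $g(u\mathbf 1)=u^{\mathbf 1^{\mathsf T}Q\mathbf 1-D+o(1)}$ as $u\to0$, which is not integrable under the stated condition. By (1) and Fatou's lemma, $f(x)\to\infty$ as $x\to m\mathbf 1$, for every $m>t$.

Choose the $\sigma_j$ so that the uncensored replicate maps to such a point. The Jacobians and the contributions of the other replicates are positive and, by Fatou's lemma, lower semicontinuous. They are therefore locally bounded below. With a nugget, a replicate with $k$ exceedances contributes at most $(2b)^{-k}$ times a continuous Jacobian. ∎

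**Theorem 3.** Increasing $\log\sigma_j$ is equivalent to transporting $U_j^b$ with velocity
$$\tau(x)=\frac{\bar F_b(x)}{\xi_jF_b'(x)}\left[1-\Big\{\frac{\bar F_b(x)}{1-p}\Big\}^{\xi_j}\right]_+ .$$
The score before censoring is $-\tau'(x_j)-\tau(x_j)\,\partial_jf^b/f^b$. The censored score is its conditional expectation given the data, and the two agree when no site is censored.

For fixed $b>0$, the density $F_b'$ is log-concave, being a convolution of log-concave densities. Its logarithmic derivative is bounded by $1/b$. Thus the hazard rate is increasing, bounded and Lipschitz, so $\tau$ and $\tau'$ are bounded. Finiteness of $\mathcal I_j$ follows from (8).

By (15), these bounds on $\tau$ and $\tau'$ are uniform for small $b\ge0$. Moreover, $\tau$ vanishes below $t/2$ and is bounded away from zero on $[t+1,\infty)$. Hence
$$C^{-1}\int_{\mathcal B}\frac{(\partial_jf^b)^2}{f^b}-C\le\mathcal I_j\le C(1+\mathcal J_b).$$
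The upper bound in the theorem follows from (10). For $\gamma<2$, the lower bound follows from (14) on letting $\varepsilon\to0$, and (14) with $b=0$ proves the assertion about the smooth model. For $\gamma\ge2$, it suffices that $\mathcal I_j$ is at least the single-site information $(1-p)/(1+2\xi_j)$. ∎

### A.8 Proof of Theorem 4

**Part (a).** Use only sites 1 and 2, and put $\lambda=(1-\rho_{12})/(1+\rho_{12})$. Here $(Qa)_j-1=-\rho_{12}/(1+\rho_{12})<0$. Lemma 4 with $n=1$ therefore gives $\partial_uf(x,x+u)=-u^{\lambda-1+o(1)}$ as $u\downarrow0$, locally uniformly in $x>0$. Integrating,
$$f(x,x+u)=f^\circ(x)-|u|^{\lambda+o(1)}$$
for a locally bounded function $f^\circ$. By (1), $\partial_mf=r(g-f)$, so $f^\circ$ is locally Lipschitz. By symmetry, the expansion then also holds for $u\uparrow0$.

Smooth marginal transformations rescale $u$ by bounded factors and add terms of order $|u|$, which are negligible because $\lambda<1$. So the density $\pi$ of $(Y_1,Y_2)$ on $(0,\infty)^2$ satisfies
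$$\pi\{y,q(y)+u\}=\pi^\circ(y)-|u|^{\lambda+o(1)}\tag{16}$$
uniformly for $y$ near $y_0$, with $\pi^\circ$ bounded.

We may assume $\varepsilon<1/4$. Put $\gamma_0=(3-\rho_0)/(1+\rho_0)$, so that $1+2\lambda\le\gamma_0<2$. Choose an integer $k\ge2/\varepsilon$, and set
$$\Delta=T^{-1/\gamma_0+\varepsilon},\qquad\ell=\Delta^{1/k}.$$
Let $\tilde q$ be the empirical quantile estimate of $q(y_0)$, which has error $O_p(T^{-1/2})$. Consider the polynomials $\Pi(y)=\sum_{l<k}c_l\{(y-y_0)/\ell\}^l$ with all $c_l\in\Delta\mathbb Z$, $|c_0-\tilde q|\le\sqrt\ell$, and $|c_l|\le\sqrt\ell$ for $l\ge1$. Let $N(\Pi)$ count the replicates with
$$Y_1\in[y_0,y_0+\ell],\qquad|Y_2-\Pi(Y_1)|\le\Delta .$$
Define $\hat q$ as the value at $y_0$ of a maximiser of $N$.

With probability tending to one, the candidates include a polynomial $\Pi_0$ within $C\Delta$ of $q$ on the window, by Taylor's theorem. They also lie in a deterministic family of size $T^{O(1)}$ whose members are all within $C\sqrt\ell$ of $q$. Note that
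$$T\ell\Delta\ge T\ell\Delta^{1+2\lambda}\ge T^{\varepsilon-1/k}\ge T^{\varepsilon/2}.\tag{17}$$
Bernstein's inequality and a union bound give $|N-\mathbb EN|=O_p(\sqrt{T\ell\Delta\log T})$ uniformly over this family.

By (16), the deficit $2T\Delta\int_{y_0}^{y_0+\ell}\pi^\circ-\mathbb EN(\Pi)$ is the integral of a nonnegative function. For $\Pi_0$ it is at most $T\ell\Delta^{1+\lambda-o(1)}$.

Now suppose that $|\Pi(y_0)-q(y_0)|>\Delta^{1-\varepsilon}$. A polynomial of degree below $k$ exceeds half its maximum modulus on a fixed fraction of the window, by equivalence of norms. Applying this to $\Pi-\Pi_0$ shows that the deficit of $\Pi$ is at least $T\ell\Delta^{1+(1-\varepsilon)\lambda+o(1)}$. Thus, for large $T$,
$$\mathbb EN(\Pi_0)-\mathbb EN(\Pi)\ge T\ell\Delta^{1+\lambda},$$
which dominates the random error by (17). With probability tending to one, therefore,
$$|\hat q-q(y_0)|\le\Delta^{1-\varepsilon}\le T^{-1/\gamma_0+2\varepsilon}.$$
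Replacing $\varepsilon$ by $\varepsilon/2$ proves (a).

**Part (b).** Replace $\sigma_2$ by $e^\theta\sigma_2$ with $\theta>0$, and mark the resulting laws with a prime. This multiplies $q(y_0)$ by $e^\theta$. The information for $\log\sigma_2$ does not depend on $\sigma_2$, so
$$H(P_{\alpha_0},P'_{\alpha_0})\le\tfrac12\theta\,\mathcal I(\alpha_0)^{1/2}.$$
For fixed $\alpha_0$, take $\theta$ to be a small multiple of $T^{-1/2}$. The two sample laws are then within total variation distance $1/2$. This rules out an error that is uniformly $o_p(T^{-1/2})$, since such an estimator would distinguish them.

For the smooth model, take $\alpha_0=1/\theta$. Since $\gamma<2$, Theorems 1 and 3 give
$$H(P_\infty,P'_\infty)\le2H(P_\infty,P_{\alpha_0})+\tfrac12\theta\,\mathcal I(\alpha_0)^{1/2}\le\theta^{\gamma/2-o(1)}.$$
With $\theta=T^{-1/\gamma-\varepsilon/2}$, the total variation distance between the two sample laws tends to zero. An estimator with uniform error $O_p(T^{-1/\gamma-\varepsilon})$ would distinguish them, which is impossible. ∎
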